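# $\mathcal{ALC}$ Subsumption with Acyclic and Cyclic Terminologies: A Complete Classification of the Boolean Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meier proved that subsumption with respect to general TBoxes is EXPTIME-hard for most fragments of $\mathcal{ALC}$ that keep a quantifier and restrict the Boolean operators. He asked what happens for acyclic and cyclic TBoxes. We answer this for terminologies consisting of definitions $A\equiv C$, under the descriptive semantics. For every finite set of operators and every set of quantifiers, subsumption is in LOGSPACE or complete for one of NL, ⊕L, P, coNP, PSPACE and EXPTIME. The sharpest boundary occurs for exclusive-or with constants. There the problem is in P as long as every cycle of definitions passes through a quantifier. It becomes EXPTIME-complete when one self-referential definition is added to an acyclic terminology with a single role.

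## 1 Introduction

Subsumption asks whether every instance of a concept $C$ is an instance of a concept $D$ in all models of a TBox. Meier [17] studied this problem for the fragments of $\mathcal{ALC}$ given by a set $B$ of Boolean operators and a set $\mathcal Q$ of quantifiers, and found EXPTIME-hardness almost everywhere in Post's lattice once $\mathcal Q\neq\emptyset$. His TBoxes are arbitrary finite sets of inclusions. Such sets provide a form of implication and conjunction whatever $B$ is [18], so the hardness might be due to the axioms rather than to the operators. In his conclusion he proposes to examine acyclic and cyclic TBoxes.

We determine how far his lower bounds extend in this direction. Our TBoxes are *terminologies*, that is, sets of definitions $A\equiv C$ with distinct left-hand sides. Between the acyclic and the cyclic ones we place the *guarded* terminologies, in which every cycle passes through a quantifier.

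Several individual fragments are well understood. For $\mathcal{FL}_0$ ($\sqcap,\forall$), subsumption is coNP-complete with acyclic terminologies [19] and PSPACE-complete with cyclic ones [1, 14]. For $\mathcal{EL}$ ($\sqcap,\exists$) it is in P [2, 3]. The closest work is that of Haase and Lutz [11], who treat extensions of $\mathcal{EL}$, including those by disjunction or negation, under both kinds of terminologies. Hemaspaandra, Schnoor and Schnoor [12] classify satisfiability and validity of modal circuits, which correspond to acyclic terminologies. In particular, they decide satisfiability with exclusive-or in polynomial time. This does not directly give subsumption, since $C\sqcap\neg D$ lies outside that fragment. The quantifier-free cases are close to known results on propositional formulas and circuits [6, 7].

**Main results.** Table 1 gives the classification. Every entry other than LOGSPACE is a completeness result. The number of roles is not bounded, and the five classes of operator sets are defined in Section 2.

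| operators | quantifiers | acyclic | guarded | cyclic |
|---|---|---|---|---|
| unary | any | LOGSPACE | LOGSPACE | LOGSPACE |
| conjunctive or disjunctive | none | NL | NL | NL |
| conjunctive (disjunctive) | only $\exists$ (only $\forall$) | P | P | P |
| conjunctive (disjunctive) | only $\forall$ (only $\exists$) | coNP | PSPACE | PSPACE |
| conjunctive or disjunctive | both | PSPACE | EXPTIME | EXPTIME |
| affine | none | ⊕L | ⊕L | ⊕L |
| affine | at least one | P | P | EXPTIME |
| rich | none | coNP | coNP | coNP |
| rich | at least one | PSPACE | EXPTIME | EXPTIME |

*Table 1: Subsumption with respect to terminologies.*

Thus the EXPTIME lower bounds of [17] survive for cyclic terminologies, with two exceptions. The unary fragments drop to LOGSPACE, and the fragments around $\mathcal{FL}_0$ and its dual drop to PSPACE. Our lower bounds also cover the clones $\mathsf L_2,\mathsf D_2,\mathsf D_1$ with at least one quantifier, which [17] leaves open even for general TBoxes.

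The main technical result is Theorem 2, which locates the jump from P to EXPTIME for exclusive-or at a single definition. For full $\mathcal{ALC}$ one axiom on top of an acyclic terminology suffices for hardness, because axioms can be conjoined (cf. [10]). In the affine fragment there is no conjunction to do this. We also know of no earlier tight bounds for terminologies in $\mathcal{FLE}$ ($\sqcap,\exists,\forall$) or in the minimal rich fragments with quantifiers.

## 2 Preliminaries

All reductions are logspace many-one reductions $\le^{\log}_m$. We use NL = coNL and NPSPACE = PSPACE. We also use that alternating polynomial time and alternating polynomial space equal PSPACE and EXPTIME, respectively [9].

**Post's Lattice.** For a finite set $B$ of Boolean functions, the clone $[B]$ is the closure of $B$ and the projections under composition. Constants count as unary functions. We need the following clones.

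| clone | base | clone | base |
|---|---|---|---|
| $\mathsf E_2$ | $\wedge$ | $\mathsf E$ | $\wedge,\top,\bot$ |
| $\mathsf V_2$ | $\vee$ | $\mathsf V$ | $\vee,\top,\bot$ |
| $\mathsf L_2$ | $x\oplus y\oplus z$ | $\mathsf L$ | $\oplus,\top$ |
| $\mathsf S_{00}$ | $x\vee(y\wedge z)$ | $\mathsf S_{10}$ | $x\wedge(y\vee z)$ |
| $\mathsf D_2$ | $\mathrm{maj}(x,y,z)$ | $\mathsf N$ | $\neg,\top$ |

We call $B$

- *unary* if $[B]\subseteq\mathsf N$,
- *conjunctive* if $\mathsf E_2\subseteq[B]\subseteq\mathsf E$,
- *disjunctive* if $\mathsf V_2\subseteq[B]\subseteq\mathsf V$,
- *affine* if $\mathsf L_2\subseteq[B]\subseteq\mathsf L$,
- *rich* if $[B]$ contains $\mathsf S_{00}$, $\mathsf S_{10}$ or $\mathsf D_2$.

By Post's classification [20], exactly one of these cases applies. The dual of $f$ is $\neg f(\neg x_1,\dots,\neg x_n)$. Dualization exchanges the conjunctive and disjunctive sets and preserves the other three classes. The quantifiers $\exists$ and $\forall$ are dual to each other.

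**Description Logic.** For $\mathcal Q\subseteq\{\exists,\forall\}$, a *$B$-$\mathcal Q$-concept* is built from concept names by operators in $B$ and by restrictions $\exists R.C$ and $\forall R.C$ with a quantifier in $\mathcal Q$. The semantics is the standard one [4]. We call the elements of an interpretation *points*.

A *terminology* $\mathcal T$ is a finite set of definitions $A\equiv C$ with pairwise distinct names $A$. These names are *defined*, and all others are *primitive*. A *model* is any interpretation $\mathcal I$ with $A^{\mathcal I}=C^{\mathcal I}$ for all definitions. This is the descriptive semantics, which agrees with the reading of axioms in [17].

A terminology is *acyclic* if its definitions can be ordered so that every defined name on a right-hand side is defined earlier. It is *guarded* if this can be achieved for the occurrences outside the scope of all quantifiers. Acyclic and guarded inputs are given in such an order. A *cyclic* terminology is an arbitrary one.

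For $\kappa\in\{\mathrm a,\mathrm g,\mathrm c\}$, an instance of $\mathrm{SUBS}^\kappa_{\mathcal Q}(B)$ consists of an acyclic, guarded or cyclic terminology $\mathcal T$ and two concepts $C,D$, all over $B$ and $\mathcal Q$. It is *positive* if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in every model $\mathcal I$ of $\mathcal T$. We then write $C\sqsubseteq D$. Lower bounds pass from $\mathrm a$ to $\mathrm g$ to $\mathrm c$, and upper bounds pass the other way.

**Theorem 1 (Known upper bounds).**

1. $\mathcal{ALC}$ subsumption is in EXPTIME for general TBoxes [4] and in PSPACE for acyclic terminologies [16].
2. Subsumption for concepts over $\sqcap,\top,\bot,\exists$ is in P for general TBoxes [3].
3. Solvability of linear systems over $\mathrm{GF}(2)$ is in ⊕L, and ⊕L is closed under complement [8].

## 3 Interreducibilities

The first two lemmas adapt Lemmas 1 and 2 of [17] to terminologies. An instance is *flat* if both query concepts are names and every right-hand side is a name, or a single operator or quantifier applied to names.

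**Lemma 1.** If $[B_1]\subseteq[B_2]$, then $\mathrm{SUBS}^\kappa_{\mathcal Q}(B_1)$ reduces to the flat instances of $\mathrm{SUBS}^\kappa_{\mathcal Q}(B_2)$.

*Proof.* Give every occurrence of a compound subconcept a fresh defined name. Replace each operator by a fixed $B_2$-formula for it, using a fresh primitive name as the argument of a constant, and flatten again. Models of the two terminologies correspond by adding or forgetting the fresh names.

Acyclicity is preserved by listing subconcepts first. In the guarded case, list first the quantified subconcepts, then the Boolean parts outside quantifiers in their original order, and then the remaining Boolean parts. ∎

**Lemma 2.** $\mathrm{SUBS}^\kappa_{\mathcal Q}(B)\le^{\log}_m\mathrm{SUBS}^\kappa_{\mathrm{dual}(\mathcal Q)}(\mathrm{dual}(B))$.

*Proof.* Dualize all operators and quantifiers, and exchange the two query concepts. If the extensions of all names are complemented, then the dual of a concept denotes the complement of its old extension. This preserves definitions and reverses inclusions. ∎

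The next lemma lets us construct models without solving the definitions exactly.

**Lemma 3.** Let $\mathcal T$ use only monotone operators. Let $\mathcal I,\mathcal J$ be interpretations that differ only on defined names, and suppose that every $A\equiv C$ in $\mathcal T$ satisfies
$$A^{\mathcal I}\subseteq A^{\mathcal J},\qquad A^{\mathcal I}\subseteq C^{\mathcal I},\qquad C^{\mathcal J}\subseteq A^{\mathcal J}.$$
Then $\mathcal T$ has a model with the same domain and roles in which every name $A$ lies between $A^{\mathcal I}$ and $A^{\mathcal J}$.

*Proof.* Evaluating the right-hand sides is a monotone map on the complete lattice of interpretations between $\mathcal I$ and $\mathcal J$. It has a fixed point by the Knaster–Tarski theorem. ∎

For $\forall$ and conjunctions, subsumption reduces to a path problem, in the manner of [1, 14, 19]. Let $(\mathcal T,A,A')$ be a flat instance over $\sqcap,\top,\bot,\forall$. Draw an edge from each defined name to the names on its right-hand side. Label it $R$ if the definition has the form $X\equiv\forall R.X'$, and by the empty word otherwise. Let $\Gamma(w)$ be the set of names reachable from $A$ by a path with label $w$.

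A *refutation* is a path from $A'$ with two properties:

- It is infinite, or it ends in a name that is primitive or defined as $\bot$.
- Whenever a finite prefix has label $w$ and ends in $X$, the set $\Gamma(w)$ contains neither $X$ nor a name defined as $\bot$.

**Lemma 4.** The instance is negative if and only if it has a refutation.

*Proof.* Let $x$ be in $A$ but not in $A'$ in some model. A false conjunction has a false conjunct, and a false $\forall R.X'$ has an $R$-successor outside $X'$. Following these from $A'$ at $x$ gives a path with the first property. The point reached with label $w$ satisfies every name in $\Gamma(w)$, which gives the second.

Conversely, take as domain the labels of the finite prefixes of a refutation, with $R$-edges from $w$ to $wR$. Put $X^{\mathcal I}=\{w: X\in\Gamma(w)\}$ for all names $X$. For defined $X$, let $X^{\mathcal J}$ consist of those $w$ for which no prefix with label $w$ ends in $X$.

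The first two inclusions of Lemma 3 follow from the second property and the definition of $\Gamma$. For the third, suppose that a prefix with label $w$ ends in a defined name $X$. Either $X\equiv\bot$, or the path continues to a name that is false in $\mathcal J$ at the corresponding point. In both cases the right-hand side of $X$ is false at $w$ in $\mathcal J$. In the resulting model the empty word is in $A$ but not in $A'$. ∎

For guarded terminologies we use type elimination [21]. Let $\mathcal T$ be flat and guarded, with $\forall$ as its only quantifier. Its *atoms* are the primitive names of the instance and the names $X_i$ with a definition $X_i\equiv\forall R_i.C_i$. A *type* is a truth assignment to the atoms. By guardedness, every name is a Boolean function of the atoms. Let $\ell_i$ be this function for $C_i$.

Let $\Theta_0$ be the set of all types. Let $\Theta_{k+1}$ consist of the types $t$ for which there are sets $S_R\subseteq\Theta_k$, one for each role and possibly empty, such that
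$$t(X_i)=\bigwedge_{u\in S_{R_i}}\ell_i(u)\quad\text{for all } i. \tag{1}$$
This sequence decreases and stabilizes at a nonempty set $\Theta_\infty$.

**Lemma 5.** The types of points in models of $\mathcal T$ are exactly the members of $\Theta_\infty$.

*Proof.* The type of a point satisfies (1), with $S_R$ the set of types of its $R$-successors. By induction it lies in every $\Theta_k$. Conversely, take $\Theta_\infty$ as domain. Give each $t$ the $R$-successors $S_R\subseteq\Theta_\infty$ from (1), and evaluate all names at $t$ according to $t$. This is a model. ∎

**Lemma 6.** If $B$ is unary, then $\mathrm{SUBS}^{\mathrm c}_{\mathcal Q}(B)$ is in LOGSPACE for every $\mathcal Q$.

*Proof.* We may assume a flat instance over $\neg,\top,\forall$. Each definition then refers to at most one name, so references can be followed in logarithmic space.

If a cycle without quantifiers has an odd number of negations, there is no model and the instance is positive. Otherwise, delete the definition of the least name on each such cycle, which is implied by the others. The result is guarded. Every name is now equivalent to a *literal*, that is, to $\top$, $\bot$, an atom or a negated atom, and this literal is computable in logarithmic space.

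It remains to decide whether a pair of literals is satisfiable on $\Theta_\infty$. A pair *clashes* if it contains $\bot$ or its members are complementary. Each member $\neg X_i$ of a pair creates a *demand*. This is the pair $(\neg\ell_i,\ell_j)$ if the other member is some $X_j$ with $R_j=R_i$, and the pair $(\neg\ell_i,\top)$ otherwise.

A pair without a clash is satisfiable on $\Theta_0$. By (1), it is satisfiable on $\Theta_{k+1}$ exactly if its demands are satisfiable on $\Theta_k$. For the "if" direction, let $S_R$ consist of one witness for each demand with role $R$.

Hence a pair is unsatisfiable on $\Theta_\infty$ exactly if some chain of demands leads from it to a clash. If a pair has two demands, both contain $\top$. A pair containing $\top$ has at most one demand, which again contains $\top$. So there are at most two maximal chains, and we follow each with a step counter. ∎

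Our lower bounds from coNP upwards for fragments with quantifiers all come from one game. A *token game* consists of

- a deterministic automaton $\delta\colon Y\times\Sigma\to Y$ with two sinks $s$ (safe) and $z$ (fatal), and no cycles except the loops at the sinks;
- a state $y_0$ and a set of states $K=\{0\}$ or $K=\{0,1\}$, none of them a sink, such that $\delta(c,a)\ne s$ for all $c\in K$ and $a\in\Sigma$.

The states are listed in topological order. A *position* is a set $U\subseteq Y$ of tokens, and the initial position is $U_0=\{y_0,0\}$. In each round Builder chooses $a\in\Sigma$, and then Opponent chooses $c\in K$. The new position is
$$U\cdot(a,c)=\{\delta(y,a):y\in U\}\cup\{c\}.$$
Opponent wins when $z$ appears. He can force this within $i$ rounds exactly from the positions in $W_i$, where
$$W_0=\{U:z\in U\},\qquad W_{i}=\{U:\forall a\,\exists c\;\;U\cdot(a,c)\in W_{i-1}\}. \tag{2}$$
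These sets increase. With the convention $\infty-1=\infty$, their union $W_\infty$ also satisfies the recursion in (2).

**Lemma 7.**

1. Deciding $U_0\in W_\infty$ is EXPTIME-hard for $K=\{0,1\}$ and PSPACE-hard for $K=\{0\}$.
2. Deciding $U_0\in W_k$, with $k$ in unary, is PSPACE-hard for $K=\{0,1\}$ and coNP-hard for $K=\{0\}$.

*Proof.* Take an alternating polynomial-space machine all of whose computations halt, together with an input. We allow a finite control of polynomial size, which can store the input and head positions. With polynomial slowdown we may therefore assume the following.

The tape is a circle of $p\geq2$ cells, and the head advances by one cell in each step. The first $p$ steps write the padded input, regardless of what they read. A step is given by a function $(q,\sigma,b,e)\mapsto(q',\sigma')$ of the state, the scanned symbol and two bits. The bit $b\in K$ matters only in universal states, and $e$ only in existential states. We take $K=\{0\}$ if there are no universal states. The halting states are absorbing.

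The letters of the game are the tuples $a=(q,\sigma,b,e)$. On such a letter, with result $(q',\sigma')$, tokens move as follows. If the stated condition fails, the token moves to $z$.

| token | condition | next token |
|---|---|---|
| $y_0$ | $q$ is the initial state | $s$ |
| $c\in K$ | $b=c$ and $q'$ is not rejecting | $(q',\sigma')$ |
| $(r,\tau)$ | $q=r$ | $[\tau,2]$ |
| $[\tau,j]$ with $2\le j<p$ | none | $[\tau,j+1]$ |
| $[\tau,p]$ | $\sigma=\tau$ | $s$ |

The token from $K$ that is present before round $t$ checks the bit $b$ in round $t$, the state in round $t+1$, and the scanned symbol in round $t+p$. So a play avoids $z$ exactly as long as its letters describe a computation that follows Opponent's bits and has not rejected.

Hence the machine rejects if and only if $U_0\in W_\infty$. If it always halts within $k$ steps, this is equivalent to $U_0\in W_k$. The four claims follow by taking alternating or nondeterministic machines with polynomial space or time. ∎

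Rich sets need not contain constants. As in Lewis's work [15], we replace the constants by names $T$ and $F$. The use of majority below is modeled on the treatment of propositional implication in [6].

**Lemma 8.** Let $B$ be rich. There are quantifier-free $B$-concepts $x\sqcap'y$, $x\sqcup'y$, $g(x,y)$ and $h(x,y)$, built from $x,y,T,F$, such that the following holds at every point.

1. If $g(x,y)$ is true and $h(x,y)$ is false, then $x$ is true, $y$ is false, and $\sqcap',\sqcup'$ agree with $\sqcap,\sqcup$ on all arguments at this point.
2. If $T$ is true and $F$ is false, then $\sqcap',\sqcup'$ agree with $\sqcap,\sqcup$. If moreover $x$ is true, then $g(x,y)$ is true and $h(x,y)$ has the value of $y$.

*Proof.* Use the following functions, where $m=\mathrm{maj}(x,y,F)$.

| clone | $x\sqcap'y$ | $x\sqcup'y$ | $g$ | $h$ |
|---|---|---|---|---|
| $\mathsf S_{10}$ | $x\wedge y$ | $T\wedge(x\vee y)$ | $T\wedge x$ | $y$ |
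| $\mathsf S_{00}$ | $F\vee(x\wedge y)$ | $x\vee y$ | $x$ | $F\vee y$ |
| $\mathsf D_2$ | $m$ | $\mathrm{maj}(x,y,T)$ | $\mathrm{maj}(T,x,m)$ | $\mathrm{maj}(F,x,m)$ |

Only claim 1 for $\mathsf D_2$ needs an argument. If $g=1$ and $h=0$, then $x\ne m$, so $T=g=1$ and $F=h=0$. Now $m=x\wedge y\neq x$ gives $x=1$ and $y=0$. ∎

**Lemma 9.** From a token game and $k\ge1$, given in unary or equal to $\infty$, one can compute in logarithmic space an instance that is positive if and only if $U_0\in W_k$. Its terminology is acyclic for finite $k$ and guarded for $k=\infty$. The instance can be chosen in any of the following forms:

1. over $\forall,\sqcap,\sqcup$, where $\sqcup$ is not needed if $K=\{0\}$;
2. over $\exists,\forall,\sqcap$;
3. over $\forall$ and any fixed rich set $B$.

*Proof.* For finite $k$, let $i$ range over $1,\dots,k$, and let the names with superscript $0$ be primitive. For $k=\infty$, let $i=\infty$. Below, $y$ ranges over $Y\setminus\{z\}$. For form 1 we define
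$$\begin{aligned}
A^i_y&\equiv\mathop{\sqcap}_{a,c}\forall R_{a,c}.A^{i-1}_{\delta(y,a)},\\
G^i&\equiv\mathop{\sqcap}_{a,c}\big(\forall R_{a,c}.G^{i-1}\sqcap\forall R_{a,c}.A^{i-1}_c\big),\\
A^i_z&\equiv\mathop{\sqcap}_{a}\mathop{\sqcup}_{c}\forall R_{a,c}.A^{i-1}_z.
\end{aligned}$$
For form 2 we define
$$\begin{aligned}
A^i_y&\equiv\mathop{\sqcap}_{a}\forall R_{a}.A^{i-1}_{\delta(y,a)},\\
G^i&\equiv\mathop{\sqcap}_{a,c}\exists R_{a}.(G^{i-1}\sqcap A^{i-1}_c),\\
A^i_z&\equiv\mathop{\sqcap}_{a}\exists R_{a}.A^{i-1}_z.
\end{aligned}$$
In both forms the query concepts are $C=G^k\sqcap A^k_{y_0}\sqcap A^k_0$ and $D=A^k_z$.

*Suppose the instance is negative.* Say that a point $x$ of a model *witnesses* $(U,i)$ if it is in $G^i$ and in $A_y^i$ for all $y\in U$, but not in $A_z^i$. This implies $z\notin U$. A counterexample to $C\sqsubseteq D$ witnesses $(U_0,k)$.

Let $x$ witness $(U,i)$ with $i\geq1$. Choose $a$ such that the conjunct of $A^i_z$ for $a$ fails at $x$. Then for every $c$ some successor of $x$ witnesses $(U\cdot(a,c),i-1)$. In form 1, take an $R_{a,c}$-successor outside $A_z^{i-1}$. In form 2, take the $R_a$-successor that $G^i$ provides for $c$.

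By induction on $j$, a witnessed pair $(U,i)$ has $U\notin W_j$ for all finite $j\le i$. Thus $U_0\notin W_k$.

*Suppose $U_0\notin W_k$.* Take all positions as the domain. Let $R_{a,c}$ lead from $U$ to $U\cdot(a,c)$, and put $R_a=\bigcup_cR_{a,c}$. For all superscripts, let $\mathcal I$ interpret

- $G^i$ by the whole domain,
- $A^i_y$ by $\{U:y\in U\}$ for $y\ne z$,
- $A^i_z$ by $W_i$.

Obtain $\mathcal J$ by enlarging all defined names except the $A_z^i$ to the whole domain. By (2), the definitions of the $A^i_z$ hold in both interpretations. The other hypotheses of Lemma 3 hold because $U\cdot(a,c)$ contains $c$ and every $\delta(y,a)$ with $y\in U$, and because $W_0\subseteq W_{i-1}$. We obtain a model in which every $G^i$ is the whole domain and $U_0$ is in $C$ but not in $D$.

*Form 3.* Start from form 1. Rename $G^i$ and $A^i_z$ to $\hat G^i$ and $\hat A^i$ on the left-hand sides only, and add
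$$G^i\equiv g(\hat G^i,\hat A^i),\qquad A_z^i\equiv h(\hat G^i,\hat A^i).$$
Flatten the original right-hand sides and $C$, and replace their operators $\sqcap,\sqcup$ by $\sqcap',\sqcup'$. The new query is $g(C,D)\sqsubseteq h(C,D)$.

By Lemma 8(1), a counterexample again witnesses $(U_0,k)$. Likewise, every witness of a pair $(U,i)$ with $i\ge1$ is in $\hat G^i$ and outside $\hat A^i$, and it evaluates $\sqcap',\sqcup'$ correctly. Form 1 has no operator inside a quantifier, so the step from a witness to its successors is unchanged.

Conversely, extend the model above by making $T$ the whole domain and $F$ empty, with $\hat G^i=G^i$ and $\hat A^i=A_z^i$. By Lemma 8(2), this is a countermodel. ∎

## 4 Main Results

We begin with the affine operators, the only class for which the guarded and cyclic columns of Table 1 differ.

**Theorem 2 (Affine operators).** Let $\mathcal Q\ne\emptyset$.

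1. If $[B]\subseteq\mathsf L$, then $\mathrm{SUBS}^{\mathrm g}_{\mathcal Q}(B)$ is in P.
2. If $\mathsf L_2\subseteq[B]$, then $\mathrm{SUBS}^{\mathrm a}_{\mathcal Q}(B)$ is P-hard.
3. $\mathrm{SUBS}^{\mathrm c}_{\mathcal Q}(\{\oplus,\top\})$ is EXPTIME-hard, even with one role and for terminologies that become acyclic when one definition is deleted.
4. $\mathrm{SUBS}^{\mathrm c}_{\mathcal Q}(\{x\oplus y\oplus z\})$ is EXPTIME-hard, even with one role and for terminologies that become acyclic when three definitions are deleted.

*Proof.* For the lower bounds it suffices to treat $\mathcal Q=\{\exists\}$. Indeed, $\oplus$ and $\top$ express negation, and ternary exclusive-or is self-dual, so that Lemma 2 applies.

**1.** We may assume a flat instance over $\oplus,\top,\forall$. Every name is then an affine function of the atoms, computable in polynomial time. The sets $\Theta_k$ may be exponentially large, so we track only the quadratic identities that hold on them.

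Let $J_k$ be the space of multilinear polynomials over $\mathrm{GF}(2)$ of degree at most two in the atoms that vanish on $\Theta_k$. Products are reduced by $X^2=X$. By Lemma 5, the instance is positive if and only if $\ell_C(1+\ell_D)\in J_\infty$, where $\ell_C,\ell_D$ are the functions of the query concepts. We have $J_0=\{0\}$. We show that $J_{k+1}$ can be computed from $J_k$ alone.

By (1), the members of $\Theta_{k+1}$ are the types $t_\omega$ given by tuples $\omega=(\Phi,(S_R)_R)$, where $\Phi$ is the set of false primitive names and $S_R\subseteq\Theta_k$. Order these tuples by componentwise inclusion.

For a monomial $\mu$ of degree at most two, let $p_{R,\mu}$ be the product of those $\ell_i$ for which $X_i$ occurs in $\mu$ and $R_i=R$. It has degree at most two. Let $\omega_\mu$ be the tuple in which $\Phi$ consists of the primitive names not in $\mu$, and
$$S_R=\{u\in\Theta_k:p_{R,\mu}(u)=1\}.$$
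Then
$$\mu(t_\omega)=1\iff\omega\le\omega_\mu.$$

Group the monomials by their tuples $\omega_\mu$. A polynomial with an even number of monomials from each group vanishes on $\Theta_{k+1}$. For any other polynomial, take a maximal tuple $\omega$ among the groups that contribute an odd number. The polynomial has value $1$ at $t_\omega$. Hence $J_{k+1}$ is spanned by the sums $\mu+\nu$ with $\omega_\mu=\omega_\nu$.

Now $\omega_\mu=\omega_\nu$ holds exactly if $\mu$ and $\nu$ contain the same primitive names and $p_{R,\mu}+p_{R,\nu}\in J_k$ for every role $R$. Gaussian elimination decides this.

The spaces $J_k$ increase, and they remain constant once two consecutive ones agree. With $N$ atoms their dimension is at most $(N+1)^2$. So we reach $J_\infty$ in polynomial time.

**2.** We reduce from the monotone circuit value problem. Let $F$ and $P$ be primitive, and write
$$C+D=C\oplus D\oplus F,\qquad \Diamond_RC=\exists R.C+\exists R.F.$$
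The operation $+$ is associative and commutative with neutral element $F$. Both $C+C$ and $\Diamond_RF$ are equivalent to $F$.

For an input gate $v$, define $X_v\equiv F$ if $v$ is true and $X_v\equiv P$ otherwise. For a gate $v$ with predecessors $v_1,v_2$, put $C=\Diamond_RX_{v_1}$ and $D=\Diamond_{R'}X_{v_2}$, and define
$$X_v\equiv\begin{cases}C+D&\text{for an and-gate,}\\ \Diamond_R(C+D)+\Diamond_RC+\Diamond_RD&\text{for an or-gate.}\end{cases}$$
By induction, $X_v$ is equivalent to $F$ whenever $v$ is true.

If $v$ is false, we claim that $X_v$ has an instance in a model with empty $F$. In such models $+$ is $\oplus$ and $\Diamond_R$ is $\exists R$. If $v_1$ is false, a new point whose only edge is an $R$-edge to an instance of $X_{v_1}$ is in $C$ but not in $D$. The case of $v_2$ is symmetric, and this settles and-gates. For a false or-gate, take a new point with one $R$-successor of each of these two kinds. It satisfies all three summands.

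Thus the output gate $v$ is true if and only if $X_v\sqsubseteq F$.

**3.** Fix a role $R$. We abbreviate
$$\bot=\top\oplus\top,\qquad\Diamond C=\exists R.C,\qquad\Box C=\top\oplus\Diamond(\top\oplus C).$$
For $1\le m\le3$, put
$$\nabla(C_1,\dots,C_m)=\bigoplus_{I\subseteq\{1,\dots,m\}}\Box\Big(\bigoplus_{j\in I}C_j\Big),$$
where the empty sum is $\bot$. This is an affine substitute for the cover modality of [13], in the following sense.

> **Claim.** If $\nabla(C_1,\dots,C_m)$ holds at $x$, then every successor of $x$ lies in some $C_j$, and every $C_j$ contains a successor of $x$. The converse holds if the $C_j$ are pairwise disjoint.

Indeed, if the sum is true, then some summand is true, so every successor lies in some $C_j$. If no successor were in $C_j$, the summands for $I$ and $I\cup\{j\}$ would cancel for all $I\not\ni j$. For the converse, disjointness implies that only the summand for $I=\{1,\dots,m\}$ is true.

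*The terminology.* Take a token game with $K=\{0,1\}$. Number the pairs $(c,a)\in K\times\Sigma$ as $\langle c,a\rangle\in\{0,\dots,n-1\}$. Define
$$M_0\equiv\Box\bot,\qquad M_{j}\equiv\nabla(M_{j-1})\quad(0<j<n),\qquad H\equiv\Diamond^n\top.$$
Then $M_j$ holds exactly at the points from which all maximal paths have length $j$. So $M_0,\dots,M_{n-1},H$ are pairwise disjoint. Also $\Diamond H\sqsubseteq H$.

For $y\in Y\setminus\{s,z\}$ and $c\in K$, define $A_{y,c}\equiv\bigoplus_{a\in\Sigma}C_{y,c,a}$, where, with $y'=\delta(y,a)$,
$$C_{y,c,a}=\begin{cases}\bot&\text{if }y'=z,\\ \nabla(M_{\langle c,a\rangle},H)&\text{if }y'=s,\\ \nabla(M_{\langle c,a\rangle},A_{y',0},A_{y',1})&\text{otherwise.}\end{cases}$$
These definitions form an acyclic terminology $\mathcal T_0$, because the automaton has no cycles outside its sinks. We obtain $\mathcal T$ by adding the single definition
$$Z\equiv Z\oplus H\oplus A_{0,0}\oplus A_{1,1}. \tag{3}$$
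It holds exactly if $H$ and $A_{0,0}\oplus A_{1,1}$ have the same extension. We prove that $A_{y_0,0}\sqsubseteq\bot$ if and only if $U_0\in W_\infty$. The statement then follows from Lemma 7.

*Labels.* A point has *label* $j$ if it has a successor in $M_j$ and none in any other $M_{j'}$. A point has at most one label. Every model of $\mathcal T_0$ satisfies the following two facts.

(a) $A_{y,c}\sqsubseteq H$.

(b) Every instance of $C_{y,c,a}$ has label $\langle c,a\rangle$.

Fact (a) follows by induction along the automaton, starting from the sinks: by the Claim, a true summand gives a successor in $H$ or in some $A_{y',0}\sqsubseteq H$. For (b), the Claim gives a successor in $M_{\langle c,a\rangle}$. By the Claim and (a), all successors outside $M_{\langle c,a\rangle}$ lie in $H$.

*From a model to a strategy.* In a model of $\mathcal T$ we have in addition:

(c) $A_{y,c}\sqsubseteq A_{c,c}$.

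Indeed, by (a) and (3), an instance of $A_{y,c}$ lies in some $A_{c',c'}$, and (b) forces $c'=c$.

Say that $x$ *witnesses* $U$ if $z\notin U$ and there is $c\in U\cap K$ such that $x$ is in $A_{y,c}$ for all $y\in U\setminus\{s\}$. By (c), every instance of $A_{y_0,0}$ witnesses $U_0$.

Let $x$ witness $U$ by means of $c$. By (b), it has a label $\langle c,a\rangle$, and it satisfies $C_{y,c,a}$ with this same letter $a$ for all $y\in U\setminus\{s\}$. In particular, $a$ sends no token of $U$ to $z$.

Let $c'\in K$. Since $\delta(c,a)$ is not a sink, $C_{c,c,a}$ provides a successor $x'$ in $A_{\delta(c,a),c'}$. This point is in $H$, and its label has first component $c'$. Consider any $y\in U$ with $y'=\delta(y,a)\ne s$. By the Claim, $x'$ lies in $M_{\langle c,a\rangle}$, in $A_{y',0}$ or in $A_{y',1}$. Its membership in $H$ and its label leave only $A_{y',c'}$. By (c), it also lies in $A_{c',c'}$. Hence $x'$ witnesses $U\cdot(a,c')$.

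By induction on $i$, no witnessed position is in $W_i$. So if $A_{y_0,0}$ has an instance, then $U_0\notin W_\infty$.

*From a strategy to a model.* Suppose $U_0\notin W_\infty$. For every $U\notin W_\infty$, choose a letter $a_U$ with $U\cdot(a_U,c')\notin W_\infty$ for both $c'$.

The domain consists of the numbers $0,\dots,n-1$ and the pairs $(U,c)$ with $U\notin W_\infty$ and $c\in U\cap K$. The number $0$ has no successor, and a number $j>0$ has the single successor $j-1$. A pair $(U,c)$ has three successors:
$$\langle c,a_U\rangle,\qquad (U\cdot(a_U,0),\,0),\qquad (U\cdot(a_U,1),\,1).$$
Interpret the names according to $\mathcal T_0$. Then $M_j=\{j\}$, the concept $H$ is the set of pairs, and $(U,c)$ has label $\langle c,a_U\rangle$.

We show that $(U,c)$ is in $A_{y,c}$ whenever $y\in U\setminus\{s\}$, by induction along the automaton. By (b), all summands with $a\ne a_U$ are false at $(U,c)$. The state $y'=\delta(y,a_U)$ belongs to both next positions, so $y'\ne z$. If $y'=s$, the remaining summand is true by the Claim. Otherwise, by induction, the two successor pairs lie in $A_{y',0}$ and $A_{y',1}$, respectively. The three arguments of $\nabla$ are pairwise disjoint by (a) and (b), so the Claim again makes the summand true.

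Thus $(U,c)$ is in $A_{c,c}$, and by (b) it is not in $A_{1-c,1-c}$. By (a), the numbers lie in neither concept. So (3) holds, say with $Z$ empty. Finally, $(U_0,0)$ is an instance of $A_{y_0,0}$.

**4.** We remove the constants from $\mathcal T$ in two steps.

First replace $\top$ by a name $T$. With primitive names $P,P'$, add
$$T\equiv\Diamond P,\qquad Z'\equiv Z'\oplus\Diamond T\oplus\Diamond P'\oplus\Diamond(P\oplus P').$$
Call the result $\mathcal T'$. Its only operator is $\oplus$. We claim that $A_{y_0,0}$ is satisfiable with respect to $\mathcal T'$ exactly if it is satisfiable with respect to $\mathcal T$.

Consider a model of $\mathcal T'$. A point outside $T$ has no successor in $P$, so $\Diamond P'$ and $\Diamond(P\oplus P')$ agree there. Hence $\Diamond T\sqsubseteq T$. Since $\mathcal T_0$ is acyclic and has no primitive names, induction shows that all its translated subconcepts are contained in $T$. Restricting the model to $T$ therefore changes none of their extensions. If $A_{y_0,0}$ is nonempty, the restriction is a model of $\mathcal T$ in which it is nonempty.

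Conversely, extend a model of $\mathcal T$ by two points $u,u'$ without successors, and put $P=\{u\}$ and $P'=\{u'\}$. Add an edge to $u$ from every old point, and an edge to $u'$ from every old point that had no successor. Then $T$ is the old domain, and the subconcepts of $\mathcal T_0$ keep their extensions. Both $\Diamond T$ and $\Diamond P'\oplus\Diamond(P\oplus P')$ denote the old points that had a successor. So this is a model of $\mathcal T'$, which proves the claim.

Second, replace every $C\oplus D$ in $\mathcal T'$ by the ternary $C\oplus D\oplus F$. Add $F\equiv\Diamond F$, and ask whether $A_{y_0,0}\sqsubseteq F$. If $x$ is a counterexample, then no point reachable from $x$ is in $F$. These points form a model of $\mathcal T'$ with $x$ in $A_{y_0,0}$. Conversely, a model of $\mathcal T'$ in which $A_{y_0,0}$ is nonempty becomes a countermodel when $F$ is made empty. The only cyclic definitions are those of $Z$, $Z'$ and $F$. ∎

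We now assemble the classification, one quantifier set at a time.

**Theorem 3 (No quantifiers).** Let $B$ be a finite set of Boolean operators and $\kappa\in\{\mathrm a,\mathrm g,\mathrm c\}$. Then $\mathrm{SUBS}^\kappa_\emptyset(B)$ is

1. coNP-complete if $B$ is rich,
2. ⊕L-complete if $B$ is affine,
3. NL-complete if $B$ is conjunctive or disjunctive,
4. in LOGSPACE if $B$ is unary.

*Proof.*

1. A counterexample is a truth assignment to the names, which gives the upper bound. For hardness, let $\varphi$ be a formula in disjunctive normal form with variables $P_j$. Obtain $D$ by replacing each $\neg P_j$ by a new name $P_j'$, and put $C=\mathop{\sqcap}_j(P_j\sqcup P_j')$. Since $D$ is monotone, $C\sqsubseteq D$ holds exactly if $\varphi$ is valid. Flatten, replace $\sqcap,\sqcup$ by $\sqcap',\sqcup'$, and ask whether $g(C,D)\sqsubseteq h(C,D)$. By Lemma 8, the answer is unchanged.

2. A flat instance is negative exactly if the linear system formed by its definitions, $C=1$ and $D=0$ is solvable. So Theorem 1(3) gives the upper bound. For hardness, take a topologically sorted directed graph with a vertex $u$ and a sink $t$. It is ⊕L-hard to decide whether the number of paths from $u$ to $t$ is odd. Define $A_t\equiv P$. For $v\ne t$, define $A_v$ as the sum of the $A_w$ over all edges $(v,w)$, using the operation $+$ from Theorem 2(2), with empty sum $F$. Then $A_u$ is equivalent to $P$ if the number of paths is odd, and to $F$ otherwise. Ask whether $P\sqsubseteq A_u$.

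3. By Lemma 2, assume that $B$ is conjunctive. In Lemma 4 all labels are empty, and both membership and non-membership in $\Gamma(\varepsilon)$ are in NL. So a refutation can be guessed in NL, where we accept once the path has more edges than there are names. For hardness, take a topologically sorted graph and define $A_v\equiv P_v\sqcap\mathop{\sqcap}_{(v,w)}A_w$, with $A_v\equiv P_v$ at sinks. Then $A_u\sqsubseteq P_t$ exactly if $t$ is reachable from $u$.

4. This is Lemma 6. ∎

**Theorem 4 (Universal quantifier).** Let $B$ be a finite set of Boolean operators.

1. If $B$ is rich, then $\mathrm{SUBS}^\kappa_\forall(B)$ is PSPACE-complete for $\kappa=\mathrm a$ and EXPTIME-complete for $\kappa\in\{\mathrm g,\mathrm c\}$.
2. If $B$ is affine, then it is P-complete for $\kappa\in\{\mathrm a,\mathrm g\}$ and EXPTIME-complete for $\kappa=\mathrm c$.
3. If $B$ is conjunctive, then it is coNP-complete for $\kappa=\mathrm a$ and PSPACE-complete for $\kappa\in\{\mathrm g,\mathrm c\}$.
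4. If $B$ is disjunctive, then it is P-complete for all $\kappa$.
5. If $B$ is unary, then it is in LOGSPACE for all $\kappa$.

*Proof.* We use Lemma 1 throughout.

1. Combine Lemmas 7 and 9(3) with Theorem 1(1).

2. Combine Theorem 2 with Theorem 1(1).

3. Hardness follows from Lemmas 7 and 9(1) with $K=\{0\}$. For membership we use Lemma 4. Let there be $n$ names. In the acyclic case, a refutation has fewer than $n$ edges and can be checked in polynomial time. In the cyclic case, guess it edge by edge, storing only the current name and $\Gamma(w)$. Accept at a permitted end, or after more than $n2^n$ steps. In the latter case the stored data have repeated, so an infinite refutation exists.

4. By Lemma 2, we may consider $\exists$ with a conjunctive set instead. Membership is Theorem 1(2). For hardness we evaluate a monotone circuit by a gadget of the kind used for bisimilarity in [5]. Write $[C,D]=\exists R.C\sqcap\exists R'.D$. All concepts over $\sqcap,\exists$ are satisfiable. Placing suitable models below a new root therefore shows
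$$[C,D]\sqsubseteq[C',D']\iff C\sqsubseteq C'\text{ and }D\sqsubseteq D',$$
$$\exists R.C\sqcap\exists R.C'\sqsubseteq\exists R.D\iff C\sqsubseteq D\text{ or }C'\sqsubseteq D.$$
For an input gate $v$, define $C_v\equiv P$. Define $D_v\equiv P$ if $v$ is true and $D_v\equiv P'$ otherwise. For an and-gate with predecessors $u,w$, define
$$C_v\equiv[C_u,C_w],\qquad D_v\equiv[D_u,D_w].$$
For an or-gate, define
$$C_v\equiv\exists R.[C_u,D_w]\sqcap\exists R.[D_u,C_w],\qquad D_v\equiv\exists R.[D_u,D_w].$$
By induction, $C_v\sqsubseteq D_v$ exactly if $v$ is true.

5. This is Lemma 6. ∎

**Theorem 5 (Existential quantifier).** Theorem 4 holds for $\mathrm{SUBS}^\kappa_\exists(B)$ with "conjunctive" and "disjunctive" exchanged.

*Proof.* Apply Lemma 2 in both directions. ∎

**Theorem 6 (Both quantifiers).** Let $B$ be a finite set of Boolean operators.

1. If $B$ is rich, conjunctive or disjunctive, then $\mathrm{SUBS}^\kappa_{\exists\forall}(B)$ is PSPACE-complete for $\kappa=\mathrm a$ and EXPTIME-complete for $\kappa\in\{\mathrm g,\mathrm c\}$.
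2. If $B$ is affine, then it is P-complete for $\kappa\in\{\mathrm a,\mathrm g\}$ and EXPTIME-complete for $\kappa=\mathrm c$.
3. If $B$ is unary, then it is in LOGSPACE for all $\kappa$.

*Proof.*

1. The upper bounds follow from Lemma 1 and Theorem 1(1). Hardness follows from Theorem 4 for rich sets, from Lemmas 7 and 9(2) for conjunctive sets, and then from Lemma 2 for disjunctive sets.
2. Combine Theorem 2 with Lemma 1 and Theorem 1(1).
3. This is Lemma 6. ∎

## 5 Conclusion and Discussion

Theorems 3 to 6 establish every entry of Table 1, and they separate the sources of hardness in [17]. For unary operators, the hardness is due entirely to general inclusions. For rich operators with a quantifier, and for conjunction or disjunction with both quantifiers, guarded recursion already yields EXPTIME-hardness.

The affine operators lie in between. Under guarded recursion, the quadratic identities at one stage of type elimination determine those at the next, which gives a polynomial algorithm. A single unguarded definition can inject a new token in every round of a game, which suffices to simulate alternating polynomial space.

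Some variants are not covered here. Lemma 9 uses an unbounded number of roles, so the table may change for a single role. We have not treated least or greatest fixed point semantics, or primitive definitions $A\sqsubseteq C$. We also do not know whether fewer than three cyclic definitions suffice in Theorem 2(4).
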